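# Dimension-Free Convergence of Evolutionary Algorithms: A Threshold at Mutation Probability 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let an evolutionary algorithm start from uniformly random bit strings and create offspring by inverting each bit with a fixed probability $q<1/2$. We ask whether it hits every set covering a fraction $\alpha$ of the search space in an expected time that is bounded independently of the string length, the objective function and the selection rule. For $0<\alpha<1/2$ this holds if and only if $q>1/4$. Above the threshold we determine the exact worst-case exponents of the expected hitting time and of its tail. We also obtain complete convergence to the essential infimum for every measurable function on infinite bit strings that is bounded from below. If $k$-parent crossover is added, and the selection rule may choose among boundedly many masks, the threshold moves to $1/2-1/(4\sqrt k)$.

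## I. INTRODUCTION

An *evolutionary algorithm* (EA) alternates between random variation and selection. Rudolph [1] proved that an elitist EA converges completely, in any search space, if each set of $\epsilon$-optimal solutions is hit from every state with a probability bounded away from zero. On $\mathbb B^\ell=\{0,1\}^\ell$ this covers every mutation probability $q\in(0,1)$ and every crossover operator.

The guarantee deteriorates with the dimension. For $q<1/2$ the one-step probability can be exponentially small in $\ell$ even if half of all strings are optimal, and on infinite strings it has no positive lower bound. The states responsible for this are rare, however. An EA that starts at random must be led to them by selection, and it may hit the target on the way. We therefore ask: *for which $q$ is convergence uniform in the dimension, whatever the objective function and the selection rule?*

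We assume $0<q<1/2$ and a uniformly random start throughout. For $q>1/4$, every mutation-based EA with a fixed number of initial individuals hits any set of density $\alpha$ within $O(\alpha^{-\kappa})$ expected evaluations. It needs more than $t$ evaluations with probability at most $t^{-\theta+o(1)}$. Here

$$\kappa=\frac{q}{(1-q)(4q-1)^2},\qquad \theta=\frac{1+\sqrt{(4q-1)(3-4q)}}{2(1-2q)^2},$$

and the (1+1)-EA attains both exponents. The transition is abrupt. The exponent $\theta$ tends to $2$ as $q\downarrow1/4$, but for $q\le1/4$ and $\alpha<1/2$ the worst-case tail does not tend to zero at all.

Earlier bounds valid for all pseudo-boolean functions grow at least exponentially with $\ell$ [1; 2]. A recursive description of the hardest function with a prescribed set of optima is given in [3]. The closest result known to us is due to Mossel, O'Donnell, Regev, Steif and Sudakov [4, Section 4] and concerns the case without selection. If one random string is mutated $t$ times, then all offspring miss a set of density $1/2$ with worst-case probability $t^{-\nu+o(1)}$, where $\nu=(1-2q)^{-2}-1$. This tends to zero for every $q$. We borrow from [4] the use of reverse hypercontractivity, and of opposite Hamming balls as extremal sets. The new task is to control an unlimited number of adaptive choices of the parent.

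Section II fixes the model, and Section III proves the upper bounds in general search spaces. Section IV shows that they are sharp and treats infinite strings and crossover.

## II. THE STOCHASTIC MODEL

Let $(\mathcal M,\mathcal A,\mu)$ be a probability space, with $L^p$ norms $\|\cdot\|_p$. Let the mutation kernel $\mathbf K$ be reversible with respect to $\mu$, and write $\mathbf Kg(x)=\int g(y)\,\mathbf K(x,dy)$. By reversibility, mutation turns a density $g$ into the density $\mathbf Kg$.

As in [5], we list the individuals in order of creation. A *mutation-based EA* draws $Y_1,\dots,Y_N$ independently from $\mu$. At each step $t>N$ it selects a parent $X_t\in\{Y_1,\dots,Y_{t-1}\}$ by an arbitrary measurable, possibly randomized, rule based on the history. Given the history and this choice, $Y_t$ has distribution $\mathbf K(X_t,\cdot)$. The *(1+1)-EA* has $N=1$ and replaces its parent whenever the offspring is not worse.

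For a target $A\in\mathcal A$ put

$$T=\min\{t:Y_t\in A\},\qquad h(x)=\mathbf K(x,A).$$

Let $f$ be measurable and bounded from below, with essential infimum $f^*$, and let $D_t=\min_{j\le t}f(Y_j)-f^*$. Under elitist selection, $D_t$ is the error of the best current individual. Following [1], the EA *converges completely* if $\sum_t\mathsf P\{D_t>\epsilon\}<\infty$ for each $\epsilon>0$. This is equivalent to $\mathsf ET<\infty$ for all targets $A=\{f\le f^*+\epsilon\}$.

For $0<\rho<1$ put $\sigma^2=1-\rho^2$ and $\nu=\sigma^2/\rho^2$. We call $\mathbf K$ a *$\rho$-kernel* if, for all bounded $g\ge0$ and all $A$ with $\mu(A)>0$,

$$\|\mathbf Kg\|_r\le\|g\|_p\qquad\text{for } r>1,\quad p=1+\rho^2(r-1),\tag{1}$$

$$\int h^{-m}\,d\mu\le\mu(A)^{-m/(1-\rho^2(1+m))}\qquad\text{for }0<m<\nu.\tag{2}$$

Bitwise mutation on $\mathbb B^\ell$ with uniform $\mu$ is a $\rho$-kernel with $\rho=1-2q$. Indeed, (1) is the Bonami–Beckner inequality [6; 7], and (2) is Borell's reverse inequality [8] applied to $1_A$; see [4, Theorems 3.1 and 3.2]. Both extend to $\mathbb B^{\mathbb N}$: approximate $g$ and $A$ using finitely many bits, pass to an almost everywhere convergent subsequence of the images under $\mathbf K$, and apply Fatou's lemma.

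Another $\rho$-kernel is the mutation $x\mapsto\rho x+\sigma z$ on $\mathbb R^\ell$, where $z$ and $\mu$ are standard normal [8; 9].

With each $r>1$ we associate the exponent $p$ from (1) and two numbers $s$ and $\lambda$, given by

$$\frac1s=\frac1p-\frac1r,\qquad \lambda=\frac{1-1/p}{1-1/r}=\frac{r}{r+\nu}\in(0,1).$$

Hölder's inequality gives

$$\|g\|_p\le\|g\|_1^{1-\lambda}\,\|g\|_r^{\lambda}.\tag{3}$$

## III. MAIN RESULT

The following lemma removes the selection rule from the problem. It uses only the fact that the parent of the first successful offspring must have been created before that success.

**Lemma 1** *Consider a mutation-based EA with a $\rho$-kernel, and let $\mu(A)>0$ and $r>1$. Suppose that $\eta>0$ and that $H=\{h\le\eta\}$ satisfies $\|1_H/h\|_s\le1/2$. Put $U=\max\{4N,(4/\eta)^{1/(1-\lambda)}\}$. Then*

$$\mathsf ET\le N+1/\eta+\tfrac12U\mu(H)^{1-1/p},\tag{4}$$

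*and for all $t\ge N$ and $0<\zeta<1$,*

$$\mathsf P\{T>t\}\le U\mu\{h\le\zeta\}^{1-1/r}+(1-\zeta)^{t-N}.\tag{5}$$

**Proof:** The law of $X_t$ is dominated by the sum of the laws of $Y_1,\dots,Y_{t-1}$. By induction, all $X_t$ and $Y_t$ therefore have bounded densities. Fix $n\ge N$, and let $g$ be the bounded density of the measure

$$B\mapsto\sum_{t=N+1}^n\mathsf P\{T\ge t,\ X_t\in B\}.$$

Put $u=hg$ and $v=N+\mathbf Kg$. The event $\{T\ge t\}$ is decided before the mutation at step $t$. Hence

$$\sum_{t=1}^n\mathsf P\{T\ge t,\ Y_t\in B\}\le\int_Bv\,d\mu\tag{6}$$

and

$$\int_Bu\,d\mu=\mathsf P\{N<T\le n,\ X_T\in B\}.$$

On the last event, some $Y_t$ with $t<T\le n$ lies in $B$. Its probability is therefore at most the left side of (6). Since $B$ is arbitrary,

$$u\le v\ \text{ almost everywhere},\qquad\|u\|_1\le1.$$

By (2), $h>0$ almost everywhere, so $g=u/h$. Hölder's inequality and (3) yield

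$$\|g1_H\|_p\le\|u\|_r\,\|1_H/h\|_s\le\tfrac12\|v\|_r,\qquad
\|g1_{H^c}\|_p\le\frac{\|u\|_p}{\eta}\le\frac{\|v\|_r^\lambda}{\eta}.$$

Now (1) gives

$$\|v\|_r\le N+\|g\|_p\le N+\tfrac12\|v\|_r+\|v\|_r^\lambda/\eta.$$

Since $\|v\|_r$ is finite, it follows that $\|v\|_r\le U$, whatever $n$ is. Consequently

$$\mathsf E\min\{T,n\}\le N+\|g1_{H^c}\|_1+\|g1_H\|_1\le N+1/\eta+\tfrac12U\mu(H)^{1-1/p},$$

and $n\to\infty$ proves (4).

For (5), take $n=t$. By (6) and Hölder's inequality, an individual with $h\le\zeta$ is created up to time $\min\{T,t\}$ with probability at most $U\mu\{h\le\zeta\}^{1-1/r}$. If none is created and $T>t$, then $t-N$ successive mutations have missed $A$, each with conditional success probability above $\zeta$. This has probability at most $(1-\zeta)^{t-N}$. $\square$

Inequality (2) supplies the hypothesis of the lemma whenever $s<\nu$. The smallest possible value of $s$ is $(1+\rho)/(1-\rho)$, which is below $\nu$ exactly when $\rho<1/2$.

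**Theorem 1** *Consider a mutation-based EA with a $\rho$-kernel, where $\rho<1/2$. Put*

$$\kappa=\frac{1-\rho}{(1+\rho)(1-2\rho)^2},\qquad\theta=\frac{1+\sqrt{1-4\rho^2}}{2\rho^2}.$$

*If $\mu(A)\ge\alpha>0$, then*

$$\mathsf ET\le3N+5\cdot2^{\rho/(1-2\rho)}\,\alpha^{-\kappa}.\tag{7}$$

*For each $\gamma<\theta$ there is a constant $C=C(\rho,\alpha,N,\gamma)$ with*

$$\mathsf P\{T>t\}\le Ct^{-\gamma}\qquad(t\ge1).\tag{8}$$

*In particular, the EA converges completely for every measurable $f$ that is bounded from below.*

**Proof:** Take $r=1+1/\rho$. Then $p=1+\rho$, $s=(1+\rho)/(1-\rho)$, $\lambda=\rho$ and $s<r<\nu$. Moreover,

$$r-s=\frac{1-2\rho}{\rho}\,s,\qquad\frac{r}{1-\rho^2(1+r)}=\frac1{\rho(1-2\rho)}=\kappa(r-s).$$

Let $\eta=2^{-\rho/(1-2\rho)}\alpha^\kappa$. By (2) with $m=r$,

$$\int_Hh^{-s}\,d\mu\le\eta^{r-s}\int h^{-r}\,d\mu\le(\eta\alpha^{-\kappa})^{r-s}=2^{-s}.$$

Thus Lemma 1 applies, and $\mu(H)\le(\eta/2)^s$. The last term in (4) is at most

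$$\tfrac12\max\{4N,(4/\eta)^{1/(1-\rho)}\}\,(\eta/2)^{\rho/(1-\rho)}\le2N+\frac{2^{1/(1-\rho)}}{\eta}\le2N+\frac4\eta.$$

This proves (7).

For (8), let $\theta_-<\theta$ be the roots of $\rho^2z^2-z+1$. We have $\theta_-=1+\rho^2\theta_-^2>1$, and hence $\theta=\rho^{-2}-\theta_-<\nu$. Choose $z$ with $\max\{\gamma,\theta_-\}<z<\theta$, and define $r$ anew by $1-1/r=z/\nu$. Then $\lambda=\rho^2/(1-\rho^2z)$ and

$$\frac\nu s-1=z(1-\lambda)-1=\frac{z-1-\rho^2z^2}{1-\rho^2z}>0.$$

We may therefore choose $m\in(s,\nu)$ with $mz/\nu>\gamma$. By (2), $\int h^{-m}d\mu\le C_0(\rho,\alpha,m)$, so

$$\int_Hh^{-s}\,d\mu\le C_0\eta^{m-s},\qquad\mu\{h\le\zeta\}\le C_0\zeta^m.$$

Lemma 1 applies with some $\eta$ depending only on $\rho,\alpha,\gamma$. For large $t$, insert $\zeta=\theta\ln t/(t-N)$ into (5). The result is $O(\zeta^{mz/\nu})+t^{-\theta}=O(t^{-\gamma})$. $\square$

For example, with $q=1/3$ no objective function, selection rule or string length can raise the expected hitting time above $3N+10\,\alpha^{-9/2}$.

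## IV. DISCUSSION

We now examine whether the threshold and the exponents can be improved. The (1+1)-EA suffices to show that they cannot. Our tool is a fitness-level argument.

**Lemma 2** *Let $(B_j)$ be a sequence of measurable sets disjoint from $A$, either finite with indices $0,\dots,n$ or infinite, in which case we put $n=\infty$. Suppose that each point lies in finitely many $B_j$. Define $f=0$ on $A$, $f(x)=1+2^{-j}$ if $j$ is the largest index with $x\in B_j$, and $f=3$ elsewhere. For each $j<n$ suppose that*

$$\inf_{x\in B_j}\mathbf K(x,B_{j+1})>0,\qquad h(x)\le w_j\,\mathbf K(x,B_{j+1})\quad(x\in B_j).$$

*Put $P_n=\mu(B_0)\prod_{j<n}(1+w_j)^{-1}$, and run the (1+1)-EA on $f$. If $n=\infty$, then $\mathsf P\{T=\infty\}\ge P_\infty$. If $n<\infty$ and $h\le\zeta$ on $B_n$, then*

$$\mathsf ET\ge P_n/\zeta,\qquad\mathsf P\{T>t\}\ge P_n(1-t\zeta).$$

**Proof:** Call the largest $j$ with $x\in B_j$ the level of $x$. A level $j<n$ is left almost surely, either for a higher level or for $A$. At each step, the second move is at most $w_j$ times as likely as the first. Hence the exit is to a higher level with probability at least $1/(1+w_j)$.

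No level is entered twice. So with probability at least $P_n$ the EA reaches $B_n$ before $A$ or, if $n=\infty$, rises forever. From $B_n$ it can only leave for $A$, with probability at most $\zeta$ per step. $\square$

For $x\in\mathbb B^\ell$ put $S(x)=\ell^{-1/2}\sum_i(2x_i-1)$, and let $Z$ be standard normal. The value of $S$ after mutating $x$ is a sum of independent terms, with mean $\rho S(x)$ and variance $\sigma^2$. By the Berry–Esseen theorem, for each fixed interval $J$ of positive length,

$$\frac{\mathbf K(x,\{S\in J\})}{\mathsf P\{\rho S(x)+\sigma Z\in J\}}\to1,\qquad\frac{\mu\{S\in J\}}{\mathsf P\{Z\in J\}}\to1\qquad(\ell\to\infty).\tag{9}$$

The first limit is uniform as long as $S(x)$ stays in a bounded set.

For the (1+1)-EA, let $\mathcal E(\alpha)$ and $\mathcal P(\alpha,t)$ be the suprema of $\mathsf ET$ and $\mathsf P\{T>t\}$ over all $\ell$ and all $f:\mathbb B^\ell\to\mathbb R$ whose set $A$ of global minimizers has $\mu(A)\ge\alpha$.

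**Theorem 2** *Let $0<\alpha<1$.*

*(a) If $q<1/4$, or if $q=1/4$ and $\alpha<1/2$, then $\inf_t\mathcal P(\alpha,t)>0$. In particular, $\mathcal E(\alpha)=\infty$.*

*(b) If $1/4<q<1/2$, then $\mathcal E(\alpha)=\alpha^{-\kappa+o(1)}$ as $\alpha\to0$.*

*(c) If $1/4<q<1/2$, then $\mathcal P(\alpha,t)=t^{-\theta+o(1)}$ as $t\to\infty$.*

**Proof:** The upper bounds follow from Theorem 1. For the lower bounds, choose $a$ with $\mathsf P\{Z\le-a\}>\alpha$, a width $d>0$, and finitely many numbers $0\le v_0<\dots<v_n$ with $\rho v_0+a>0$. Put

$$A=\{S\le-a\},\qquad B_j=\{v_j\le S\le v_j+d\}.$$

The length $\ell$ is chosen last. We use (9), the bound $\mathsf P\{Z\ge z\}\le\frac12e^{-z^2/2}$ for $z\ge0$, and $\sqrt{2\pi}<3$. For large $\ell$ they give $\mu(A)\ge\alpha$, $\mu(B_0)\ge\frac12\mathsf P\{v_0\le Z\le v_0+d\}$, and, for $x\in B_j$,

$$h(x)\le\exp\Big(-\frac{(\rho v_j+a)^2}{2\sigma^2}\Big),\qquad
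\mathbf K(x,B_{j+1})\ge\frac d3\exp\Big(-\frac{(v_{j+1}-\rho v_j+d)^2}{2\sigma^2}\Big).$$

Thus Lemma 2 applies with $\zeta=\exp(-(\rho v_n+a)^2/2\sigma^2)$ and

$$w_j=\frac3d\exp\Big(\frac{(v_{j+1}-2\rho v_j+d-a)(v_{j+1}+d+a)}{2\sigma^2}\Big).\tag{10}$$

(a) Let $v_j=v_0+jd$. The first factor in the exponent of (10) is $(1-2\rho)v_j+2d-a$, and the second is at least $jd$. If $\rho>1/2$, take $d=1$ and $v_0$ large. If $\rho=1/2$, take $a>0$, $d=a/3$ and $v_0=0$. In both cases the first factor is at most $-d$. Hence $w_j\le(3/d)e^{-jd^2/2}$, and $P_n$ has a positive lower bound independent of $n$. Given $t$, choose $n$ so large that $t\zeta\le1/2$.

(b) For small $\alpha$ let $\mathsf P\{Z\le-a\}=2\alpha$, so that $a^2\sim2\ln(1/\alpha)$. Take $d=1$, $v_j=j$ and $n=\lfloor(a-3)/(1-2\rho)\rfloor$. The first factor in (10) is at most $-1$ for all $j<n$. Thus $w_j\le3e^{-j/2}$, and $P_n$ exceeds a positive absolute constant. Since

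$$\frac{(\rho n+a)^2}{\sigma^2}\sim\frac{(1-\rho)^2a^2}{(1-2\rho)^2\sigma^2}=\kappa a^2,$$

we have $1/\zeta=\alpha^{-\kappa+o(1)}$.

(c) Put $\xi=1/(\rho\theta)$. Then $0<\xi<1$ and $\rho\xi^2-\xi+\rho=0$, whence

$$\frac{1-2\rho\xi}{1-\xi^2}=\frac\rho\xi=\rho^2\theta.$$

Fix $n$, and take $d=1$ and $v_j=R\xi^{n-j}$, where $\rho R+a=\sigma\sqrt{2\ln(2t)}$. Then $t\zeta=1/2$ and $R^2\sim2\nu\ln t$. By (10),

$$2\sigma^2\sum_{j<n}\ln(1+w_j)=(1-2\rho\xi)\sum_{j<n}v_{j+1}^2+O(R)\le\rho^2\theta R^2+O(R).$$

Also $\ln\mu(B_0)\ge-\xi^{2n}R^2/2-O(R)$. Therefore $\mathcal P(\alpha,t)\ge t^{-\theta-\nu\xi^{2n}-o(1)}$. Since $n$ is arbitrary, the claim follows. $\square$

For the mutation $x\mapsto\rho x+\sigma z$ on $\mathbb R^\ell$ no approximation is needed, and the proof of (a) works with $S(x)=x_1$ and $n=\infty$. So from a standard normal start, this (1+1)-EA converges completely for all measurable functions bounded from below if and only if $\rho<1/2$.

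On infinite strings, failure can also be exhibited on a single function. Since a finite block imitates a normal variable only over a bounded range, the EA has to be handed on from one block to the next.

**Theorem 3** *Let $\mathcal M=\mathbb B^{\mathbb N}$. If $1/4<q<1/2$, then every mutation-based EA converges completely for every measurable $f$ that is bounded from below. If $q<1/4$ and $\alpha<1$, then there is a Borel function $f$ with values in $\{0\}\cup[1,3]$ and $\mu\{f=0\}\ge\alpha$ on which the (1+1)-EA, with positive probability, never finds the value $0$.*

**Proof:** The first assertion is contained in Theorem 1. Let $\rho>1/2$, and choose an integer $M\ge1$ with $\rho'=1-\rho+2/M<\rho$. Divide the positions into consecutive finite blocks, with normalized sums $S_1,S_2,\dots$. Their lengths are chosen below.

Let $e_1,e_2,\dots$ be the unit vectors, and let $|\cdot|$ be the Euclidean norm. For $j=iM+j'$ with $i\ge1$ and $0\le j'<M$ put

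$$v_j=j\Big(e_i\cos\frac{\pi j'}{2M}+e_{i+1}\sin\frac{\pi j'}{2M}\Big).$$

Both $v_j$ and $v_{j+1}$ are supported on $\{i,i+1\}$. We call these two blocks *active* at $j$. We have $|v_j|=j$ and

$$|v_{j+1}-\rho v_j|\le(1-\rho)j+\frac{\pi j}{2M}+1\le\rho'j+1.$$

Choose $b\ge1$ with $\sum_{i\ge1}2e^{-(1-\rho)^2b^2i/2}\le\min\{1/2,1-\alpha\}$, and put

$$A=\{|S_i|\le b\sqrt i\ \text{ for all }i\},\qquad B_j=\{|S_i-v_{j,i}|\le b\sqrt i\ \text{ for all }i\}.$$

Hoeffding's inequality gives $\mu(A)\ge\alpha$. It also shows that an offspring of $x\in B_j$ meets the conditions of $B_{j+1}$ in all inactive blocks with probability at least $1/2$.

In the active blocks, the sums of $x\in B_j$ are within $O(\sqrt j)$ of $v_j$. The rectangles prescribed there by $A$ and $B_{j+1}$ have area at least $1$ and diameter $O(\sqrt j)$. Each block is active at most $2M$ times. We can therefore make it so long that all its relevant probabilities in (9) are within a factor $2$ of their normal values. Bounding the normal density on the two rectangles gives, for $x\in B_j$,

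$$h(x)\le\exp\Big(-\frac{\rho^2j^2}{2\sigma^2}+O(j^{3/2})\Big),\qquad
\mathbf K(x,B_{j+1})\ge\exp\Big(-\frac{\rho'^2j^2}{2\sigma^2}-O(j^{3/2})\Big).$$

The ratios $w_j$ of these bounds are summable, and $\mu(B_j)>0$.

For all $j$ from some $j_0$ on, the conditions of $B_j$ in its active blocks contradict those of $A$. Hence these $B_j$ are disjoint from $A$, and two of them are disjoint whenever their indices differ by at least $2M$. Lemma 2, applied to $(B_j)_{j\ge j_0}$, completes the proof. $\square$

The estimate for $h$ in this proof holds for every $\rho\in(0,1)$, with any $M$. So $h$ can have essential infimum zero for every $q<1/2$, and the criterion of [1] does not yield the first half of Theorem 3.

We turn to crossover on $\mathbb B^\ell$. It has no effect on the convergence guarantee for fixed $\ell$ [1], but it does affect the threshold.

Fix $k\ge2$. A *mask* assigns to each position one of $k$ parents. For each step $t>N$, a menu of at most $L$ masks is fixed before the run. The menus may be random, provided they are independent of all other randomness. An *EA with $k$-parent crossover* selects $k$ earlier individuals, with repetitions allowed, and a mask from the current menu, again by an arbitrary rule. The assembled string $X_t$ is mutated to give $Y_t$. One-point, multi-point and uniform crossover, with any crossover probability, are covered by $k=2$ and $L=1$.

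**Theorem 4** *Let $k\ge2$, $0<\alpha<1$ and $q_k=1/2-1/(4\sqrt k)$.*

*(a) If $q_k<q<1/2$, then there is a constant $C=C(q,k,L,N,\alpha)$ such that $\mathsf P\{T\ge t\}\le Ct^{-3/2}$ for all $t$ and $\ell$, all targets with $\mu(A)\ge\alpha$, and all EAs with $k$-parent crossover. In particular, $\mathsf ET$ is bounded independently of $\ell$.*

*(b) If $q<q_k$, then there are $L$ and $c>0$ with the following property. For every $t$ there are a length $\ell$, a target with $\mu(A)\ge\alpha$, and an EA with $k$-parent crossover, $N=1$ and one fixed menu of $L$ masks, such that $\mathsf P\{T>t\}\ge c$.*

The proof of (a) bounds the density of strings assembled from several individuals by removing the youngest contributor. The same order of induction is used for information decay in networks in [10].

**Proof:** (a) Condition on the menus. The assumption means $\nu>4k-1$. Put $r=\nu/(2k-1)>1$, so that $\lambda=1/(2k)$.

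Let $g(w,x)\ge0$ be a function on a product of two cubes, let $\bar g(w)$ be its average over $x$, and let $\mathbf K$ act on $x$ only. Apply (1) and (3) for each $w$, and then Hölder's inequality in $w$. This gives

$$\|\mathbf Kg\|_r\le\|\bar g\|_r^{1-\lambda}\,\|g\|_r^\lambda.\tag{11}$$

Fix $n>N$, and put

$$\Lambda_n=\max_{1\le t\le n}t^{3/2}\,\mathsf P\{T\ge t\}\ge1,\qquad F=2LN.$$

A *pattern* $\tau$ is a list of $d\ge1$ pairs $(t_i,I_i)$, where $1\le t_1\le\dots\le t_d\le n$ and the $I_i$ are disjoint, possibly empty, sets of positions. Let $Y_\tau$ be the string on $\bigcup_i I_i$ that agrees with $Y_{t_i}$ on $I_i$. Let $g_\tau$ be the density of $\mathsf P\{Y_\tau\in\cdot\,,\ T\ge t_d\}$ with respect to the uniform distribution. We claim that

$$\|g_\tau\|_r\le\Lambda_n\,t_1^{-3/2}\prod_{i=1}^d(Ft_i).\tag{12}$$

We use induction on $t=t_d$. If $t\le N$, then $Y_\tau$ is uniform, so $g_\tau\le1$ and (12) holds.

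Let $t>N$. Merging pairs with equal index leaves $g_\tau$ unchanged and decreases the right side of (12). We may thus assume that only the last pair has index $t$. Let $W$ be the string given by the first $d-1$ pairs, and let $g$ be the density of $(W,X_t|_{I_d})$ on the event $\{T\ge t\}$. Then $g_\tau=\mathbf Kg$, with $\mathbf K$ acting on $I_d$. Moreover,

$$\|\bar g\|_r\le Q:=\Lambda_n\,t_1^{-3/2}\prod_{i<d}(Ft_i).$$

For $d=1$ this follows from the definition of $\Lambda_n$, and for $d>1$ from the induction hypothesis.

If a given mask and given parent indices $a_1,\dots,a_k<t$ are selected, then $(W,X_t|_{I_d})=Y_{\tau'}$. Here $\tau'$ arises from $\tau$ by splitting the last pair into $k$ pairs with indices $a_1,\dots,a_k$. All indices of $\tau'$ are below $t$, so $g\le\sum g_{\tau'}$, where the sum runs over all such choices. Since $t_1\le t$, the smallest index $t'$ of $\tau'$ satisfies

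$$t'^{-3/2}\le t_1^{-3/2}\prod_{j=1}^k(t/a_j)^{3/2}.$$

The induction hypothesis gives

$$\|g\|_r\le QL\Big(F\sum_{a<t}a\,(t/a)^{3/2}\Big)^k\le QL\,(2Ft^2)^k.\tag{13}$$

By (11), $\|g_\tau\|_r\le QL^{1/(2k)}\sqrt{2F}\,t\le QFt$. This proves (12), and with it (13).

Now use (13) with $d=1$ and $I_1=\{1,\dots,\ell\}$. For $N<t\le n$, Hölder's inequality gives

$$\mathsf P\{T\ge t,\ h(X_t)\le\zeta\}\le L(2F)^k\,\Lambda_n\,n^{2k-3/2}\,\mu\{h\le\zeta\}^{1-1/r}.$$

We have $\nu(1-1/r)=\nu-2k+1>2k$. Hence there are $m\in(0,\nu)$ and $\gamma\in(0,1)$ with $\delta=\gamma m(1-1/r)-2k>0$. Take $\zeta=n^{-\gamma}$. By (2), the last bound is at most $C_1\Lambda_nn^{-3/2-\delta}$, where $C_1$ depends only on $q,k,L,N,\alpha$.

If $T>n$, then either $h(X_t)\le\zeta$ in at least half of the steps $N<t\le n$, or the first $\lceil(n-N)/2\rceil$ steps with $h(X_t)>\zeta$ all miss $A$. Applying Markov's inequality to the first alternative, we obtain

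$$\mathsf P\{T\ge n+1\}\le2C_1\Lambda_nn^{-3/2-\delta}+(1-n^{-\gamma})^{(n-N)/2}.$$

For $n\ge n_0(q,k,L,N,\alpha)$, the right side is at most $\Lambda_n(n+1)^{-3/2}$, so $\Lambda_{n+1}=\Lambda_n$. Therefore $\Lambda_n\le n_0^{3/2}$ for all $n$.

(b) Now $2\rho\sqrt k>1$. Choose $\rho'\in(0,\rho)$ with $(\rho+\rho')\sqrt k>1$. Then choose $d\ge1$ so large that $M=k^d$ satisfies

$$\omega:=(\rho+\rho')^d\,(\rho+\rho'\sqrt M)\ge2.$$

Divide the positions into $M$ equal blocks, and let $S(x)\in\mathbb R^M$ be the vector of normalized block sums. The menu consists of the $L=k^M$ masks that are constant on blocks. The target is $A=\{\|S\|_\infty\le a\}$, where $\mathsf P\{|Z|\le a\}^M>\alpha$.

Say that $x$ *represents* $u\in\mathbb R^M$ if $\|S(x)-u\|_\infty\le1$. The *task* $u\to v$ repeatedly mutates a fixed string representing $u$ until an offspring represents $v$. We use only tasks with $|v-\rho u|=\rho'|u|$.

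In the normal limit (9), one trial hits $A$ with probability at most $\exp(-\rho^2|u|^2/2\sigma^2+O(1+|u|))$. It completes the task with probability at least $\exp(-\rho'^2|u|^2/2\sigma^2-O(1+|u|))$. The probability that the task creates a point of $A$ is at most the ratio of the two one-trial probabilities. For sufficiently long blocks it is thus at most

$$C_2\,e^{-c_2|u|^2},\tag{14}$$

where $C_2,c_2>0$ do not depend on the task.

A *round* starts from an individual representing $u=b\,(1,\dots,1)$. For each block $i$, perform the task $u\to\rho u+\rho'|u|e_i$. The $i$th coordinate of the resulting vector is $b_0=(\rho+\rho'\sqrt M)\,b$.

Regard the blocks as the leaves of a complete $k$-ary tree, and proceed towards the root. Suppose that each child of a node has an individual representing a vector that equals $b_j$ on the blocks below that child. Crossover assembles these into a string representing a vector $u'$ that equals $b_j$ on all blocks below the node. The other blocks are taken from the first parent. The task $u'\to(\rho+\rho')u'$ supplies an individual for the node, with $b_{j+1}=(\rho+\rho')b_j$. The individual obtained at the root represents $\omega b\,(1,\dots,1)$ and starts the next round.

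A round has at most $2M$ tasks, and each starts from a vector whose norm is at least a fixed positive multiple of $b$. Since $\omega\ge2$, we can fix an initial $b>a+1$ for which the bounds (14), summed over all rounds, total at most $1/2$. For long blocks, $Y_1$ represents $b\,(1,\dots,1)$ with probability at least some $c_3>0$. If it does not, the EA may proceed arbitrarily.

Given $t$, perform so many rounds that the final individual satisfies $h\le1/(2t)$, and then use it as the only parent forever. Only finitely many tasks occur, so one block length makes all the approximations valid. Hence $\mathsf P\{T>t\}\ge c_3/4$. $\square$

Thus for $1/4<q<q_2\approx0.323$, selection cannot keep a mutation-based EA away from a set of fixed density, but it can do so with the help of two-parent crossover.

## V. OUTLOOK

Two boundary cases are not decided here. At $q=1/4$ convergence is not uniform in the dimension, but we do not know whether it can fail for a single function on $\mathbb B^{\mathbb N}$. With crossover, the case $q=q_k$ is open.

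The selection rule in Theorem 4(b) is built for the purpose and chooses its own masks. For ordinary one-point or uniform crossover with arbitrary selection, our results place the threshold between $1/4$ and $q_2$. Its exact value would measure how much each of these operators adds to the power of selection.
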